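# Optimal Trade-offs between Gradient and Hessian Queries for Polynomial Losses under Regularity Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Several nonconvex losses that satisfy the Regularity Condition (RC), including the quartic loss of real phase retrieval, are polynomials of low degree. If $\kappa$ is the condition number of RC, gradient descent halves the distance to the minimizer in $O(\kappa)$ steps. This paper determines how much momentum and preconditioning can save together. We consider polynomials of any fixed degree $d\ge4$ that satisfy RC on a ball of radius $R$ around a minimizer, and deterministic methods that evaluate at most $H$ Hessians. The dimension-free worst-case number of queries needed to go from distance $R/2$ to distance $R/4$ is
$$\frac{\kappa^{3/4}}{\sqrt{H+1}}+\kappa^{1/2},$$
up to a factor $O(\log^4 2\kappa)$, for every $H\ge0$. Hence a bounded number of Hessians does not change the exponent $3/4$, about $\sqrt\kappa$ Hessians are needed to reach the exponent $1/2$, and further Hessians do not lower it.

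## 1 Introduction

The Regularity Condition (RC) was introduced in [2] to prove that gradient descent (GD) solves phase retrieval. It compares the gradient at a point with the direction to the minimizer, and it does not require convexity. Under RC with condition number $\kappa$, GD halves the distance to the minimizer in $O(\kappa)$ iterations.

Xiong, Chi, Hu and Zhang [1] studied accelerated gradient descent under RC. Using the control framework of [3], they found explicit parameter regions in which the Heavy-ball and Nesterov methods converge linearly. Their analysis does not say whether a method can have a better dependence on $\kappa$ than GD. Later results for related classes are discouraging. GD is optimal under the restricted secant inequality with an upper error bound [4], and it is optimal in order for smooth Polyak–Łojasiewicz functions [5]. Accelerated methods for quasar-convex functions [6, 7] give only $O(\kappa)$ when applied to smooth one-point strongly convex functions [7].

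These classes contain functions far less regular than the losses that motivated RC. The losses of real phase retrieval and rank-one matrix sensing are quartic polynomials. Their Hessians are also available, although much more expensive than their gradients. It is therefore natural to precondition a momentum method with a Hessian and to refresh that Hessian occasionally.

The main contribution of this paper is the optimal trade-off between the two kinds of queries. Let $N_d(\kappa,H)$ be the number of queries that a deterministic method needs, uniformly in the dimension, to halve the distance bound on polynomials of degree at most $d$ under RC, when at most $H$ queries may ask for the Hessian. For every fixed $d\ge4$ we prove
$$c\Big(\frac{\kappa^{3/4}}{\sqrt{H+1}}+\sqrt\kappa\Big)\ \le\ N_d(\kappa,H)\ \le\ C_d\Big(\frac{\kappa^{3/4}}{\sqrt{H+1}}+\sqrt\kappa\Big)\log^4(2\kappa). \tag{1}$$
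No smoothness constant appears in (1), because RC itself bounds the derivatives of a polynomial. The lower bound allows arbitrary step sizes, memory, line searches and refresh rules.

Our proofs build on several earlier ideas.

- Carmon, Duchi, Hinder and Sidford [8] run an accelerated method until it exposes nonconvexity, and then convert the evidence into descent. We use this principle at two length scales.
- Nesterov [12] showed, for convex functions, that the Hessian and the fourth derivative control the third derivative. Lemma 2 is a nonconvex substitute that can be tested with function values.
- Our outer step is the projection of Solodov and Svaiter [16]. Lin and Jordan [17] use related high-order steps under the Minty condition.
- Our hard instance builds on the chains of [9, 10]. Zhou [11] used chains of blocks to obtain sharp first-order lower bounds for stationary points.

Reuse of Hessians has been studied for finding stationary points [13, 14] and for convex minimization [15]. We are not aware of an earlier trade-off under RC. Two new ingredients produce it. For the upper bound, evidence that a Hessian has become outdated is turned into a long step towards the minimizer. For the lower bound, a quartic gate hides a block of the loss from Hessian queries while preserving RC.

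Section 2 states the problem. Section 3 explains how to find directions that provably approach the minimizer. Section 4 gives the two bounds in (1). Section 5 treats higher accuracy and stationary points. The proofs are collected in the appendix.

## 2 Problem background

We minimize a polynomial $f:\mathbb R^n\to\mathbb R$ of degree at most $d$. Norms are Euclidean or the induced operator norms, and $\mathcal B(x,r)$ is a closed ball. We write $\|h\|_P^2=\langle Ph,h\rangle$. Constants in $O(\cdot)$ depend only on $d$.

### 2.1 Regularity Condition

**Definition 1.** A function $f$ satisfies RC$(\mu,\lambda,R)$ at a local minimizer $x^\star$ if
$$\langle\nabla f(z),z-x^\star\rangle\ge\frac\mu2\|\nabla f(z)\|^2+\frac\lambda2\|z-x^\star\|^2\qquad\text{for all }z\in\mathcal B(x^\star,R).$$
The condition number is $\kappa=1/(\mu\lambda)\ge1$.

As in [1], the point $x^\star$ is fixed. We do not treat the variant of RC that refers to the nearest point of a continuum of minimizers.

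**Lemma 1.** *There is $M=M(d)\ge1$ such that every polynomial of degree at most $d$ satisfying RC$(\mu,\lambda,R)$ obeys $\|\nabla^kf\|\le MR^{2-k}/\mu$ on $\mathcal B(x^\star,R)$ for $k=1,\dots,4$.*

After rescaling the variable and the loss, we may therefore assume in the upper bound that $R=1$ and that, on $\mathcal B(x^\star,1)$,
$$\|\nabla^kf(z)\|\le1\quad(k=1,\dots,4),\qquad \langle\nabla f(z),z-x^\star\rangle\ge m\|z-x^\star\|^2,\qquad m=\frac1{2M\kappa}. \tag{2}$$

### 2.2 Gradient and Hessian queries

A *gradient query* at $z$ returns $f(z)$ and $\nabla f(z)$. A *Hessian query* also returns $\nabla^2f(z)$. A method knows $\mu,\lambda,R,d$, may query any point, and may choose the type of each query adaptively.

**Definition 2.** $N_d(\kappa,H)$ is the least $N$ with the following property. In every dimension there is a deterministic method that makes at most $N$ queries, at most $H$ of them Hessian queries, and returns a point of $\mathcal B(x^\star,R/4)$. It must do so for every polynomial of degree at most $d$ satisfying RC$(\mu,\lambda,R)$ and every initial point in $\mathcal B(x^\star,R/2)$.

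By scaling, this number depends on $\mu,\lambda,R$ only through $\kappa$. The map $t\mapsto\nabla f(y+tv)$ is a polynomial of degree less than $d$, so a product $\nabla^2f(y)v$ costs $d$ gradient queries.

## 3 A cutting view on the convergence analysis under RC

Call a unit vector $e$ a *cut of depth $s$ at $x$* if $\langle e,x-x^\star\rangle\ge s$. Such a cut gives
$$\|x-se-x^\star\|^2\le\|x-x^\star\|^2-s^2. \tag{3}$$
We will find cuts of depth about $\kappa^{-1/4}$, so that $O(\sqrt\kappa)$ of them suffice. A decrease of the loss is only a tool for finding a cut.

### 3.1 A local step that uses one Hessian

The first observation is that negative curvature, or a third derivative that is large relative to the Hessian, reveals a lower function value.

**Lemma 2.** *Let $G$ be $C^4$ with $\|\nabla^4G\|\le1$ on $\mathcal B(0,1)$, and let $B=\nabla^2G(0)+2I$.*

1. *If $\|h\|=1$ and $\langle Bh,h\rangle<1$, then $\min_\pm G(\pm h)\le G(0)-1/3$.*
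2. *Let $a,b,c$ lie in a subspace on which $\|h\|_B^2\ge\|h\|^2$. Then 16 evaluations of $G$ in $\mathcal B(0,1)$ either find a value at most $G(0)-1/3$, or certify*
$$|\nabla^3G(0)[a,b,c]|\le225\,\|a\|_B\|b\|_B\|c\|_B .$$

Our methods access the Hessian through one operation. A *solve at $(y,\tau)$* receives a vector $v$ and a tolerance $\xi$. It returns one of the following:

- a vector $s$ with $\|(\nabla^2G(y)+2\tau I)s-v\|\le\xi$, together with $\nabla^2G(y)s$;
- a vector $z$ with $\langle\nabla^2G(y)z,z\rangle<-\tau\|z\|^2$.

After one Hessian query at $y$, all solves at $y$ are free.

**Lemma 3 (local step).** *There is an absolute constant $c_0>0$ with the following property. Let $G$ be $C^4$ with $\|\nabla^4G\|\le\tau/r^2$ on $\mathcal B(y,r)$, and let $L\ge2+\|\nabla^2G(y)\|/\tau$. With $O(\log L)$ gradient queries and solves at $(y,\tau)$, one finds $w\in\mathcal B(y,r)$ such that either*
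$$G(w)\le G(y)-c_0\tau r^2, \tag{4}$$
*or*
$$\|\nabla G(w)\|\le\tau r\quad\text{and}\quad G(w)\le G(y)+\tau r^2. \tag{5}$$
*Each solve has $\xi\ge c_0\tau r/L$ and $\|v\|\le\tau r+\sup_{\mathcal B(y,r)}\|\nabla G\|$.*

### 3.2 From local steps to a cut

Fix $\theta=1/25$. An *escape pair at $(x,\rho)$* is a pair $(w_0,y)$ with
$$\|w_0-x\|\le\theta\rho,\qquad\|\nabla f(w_0)\|\le\rho^3,\qquad\|y-x\|\le\rho/2,\qquad f(y)\le f(w_0)-5\rho^4 .$$
It consists of an almost stationary point and a clearly lower point nearby.

**Proposition 1.** *Assume (2), $\|x-x^\star\|\le1/2$ and $0<\rho\le1/4$. There is a procedure $\mathrm{CUT}(x,\rho)$ that makes $O(\log(1/\rho))$ local steps and returns $w\in\mathcal B(x,\rho)$ with one of the following outcomes:*

- *(a) $\nabla f(w)\neq0$ and $\langle\nabla f(w),x-w\rangle\ge\frac{\theta\rho}2\|\nabla f(w)\|$;*
- *(b) $\|w-x\|\le\theta\rho$ and $\|\nabla f(w)\|\le\rho^3$.*

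*If the procedure is given an escape pair at $(x,\rho)$, the outcome is (a).*

*Each local step is applied to $f$ plus a linear function. It costs $O(\log(1/\rho))$ gradient queries and solves, with $\|v\|/\xi\le\rho^{-O(1)}$. Its parameters $(y,\tau)$ come with a known point $w_0$ such that*
$$y,w_0\in\mathcal B(x,\rho),\qquad\tau\ge\rho^2,\qquad\|\nabla f(w_0)\|\le\tau\rho,\qquad f(y)\le f(w_0)+\tau\rho^2. \tag{6}$$

In outcome (a), the normalized gradient at $w$ is a cut of depth $\theta\rho/2$ at $x$, since $\langle\nabla f(w),w-x^\star\rangle\ge0$. Outcome (b) also gives a cut when $\rho^4$ is small compared with $m\|x-x^\star\|^2$.

## 4 The trade-off between gradients and Hessians

### 4.1 How to reuse an old Hessian?

Suppose that the Hessian was computed at an almost stationary point $w$. At distance $b$ from $w$ it may have changed by order $b$ in operator norm, which is too weak a bound for our purpose. The next lemma gives a relative bound after adding only $O(b^2)I$. Any observed violation of this bound produces an escape pair, and hence a deep cut.

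**Lemma 4.** *There is an absolute constant $K\ge1$ with the following property. Assume (2) and $\|x-x^\star\|\le1/2$. Let $\rho=Kb\le1/4$, and let $w,w_0,y\in\mathcal B(x,2b)$ satisfy*
$$\|\nabla f(w)\|\le b^3,\qquad\|\nabla f(w_0)\|\le b^3,\qquad f(y)\le f(w_0)+b^4 .$$
*Put $\eta=240\rho^2$, and suppose that $P=\nabla^2f(w)+2\eta I$ is known. Then $O(1)$ gradient queries produce an escape pair at $(x,\rho)$ in each of the following cases:*

1. *$P\not\succeq\eta I$;*
2. *$P\succeq\eta I$, and a vector $z$ is given with $|\langle(\nabla^2f(y)-\nabla^2f(w))z,z\rangle|>\frac12\|z\|_P^2$.*

We now carry out the solves by Chebyshev acceleration, preconditioned with the old Hessian. As in Newton–CG methods [19], the Krylov space supplies a witness whenever the expected convergence rate is in doubt.

**Lemma 5.** *Assume (2). Let $0<\delta\le D\le1/32$, and let $x,x'\in\mathcal B(x^\star,1/2)$ satisfy $\|x'-x\|\le D$. Consider a solve requested by $\mathrm{CUT}(x',\delta)$.*

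1. *It can be carried out with $O(\delta^{-1}\log(1/\delta))$ gradient queries.*
2. *Suppose that $\nabla^2f(w)$ is known at a point $w\in\mathcal B(x,D)$ with $\|\nabla f(w)\|\le D^3$. Then $O((D/\delta)\log(1/\delta))$ gradient queries either carry out the solve or produce an escape pair at $(x,\rho)$ for some $\rho\in[D,1/4]$.*

### 4.2 Upper bound under RC

The method uses a small radius $\delta=m^{1/4}/32$ and a large radius $D\in[\delta,1/32]$ determined by the Hessian budget. To *step* from $x$ after $\mathrm{CUT}(x,\rho)$ has returned $w$ means to move to
$$x-\frac{\theta\rho}2\,\frac{\nabla f(w)}{\|\nabla f(w)\|}.$$
If $\nabla f(w)=0$, then $w=x^\star$ and the method stops. One *epoch* updates the current point $x$ as follows.

1. Run $\mathrm{CUT}(x,D)$, with one Hessian query per local step. If the outcome is (a), step and end the epoch. Otherwise query the Hessian at the returned point $w$.
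2. Set $x_0=x$. Obtain $x_{k+1}$ by stepping from $x_k$ after $\mathrm{CUT}(x_k,\delta)$, whose solves are done by Lemma 5(2). Stop when $k=\lceil D^2/\delta^2\rceil$ or $\|x_k-x\|>D$, and replace $x$ by $(x+x_k)/2$.
3. If an escape pair at $(x,\rho)$ appears during stage 2, abandon that stage. Run $\mathrm{CUT}(x,\rho)$ from the pair using Hessian queries, step from $x$, and end the epoch.

**Theorem 1.** *For all $d\ge2$, $\kappa\ge1$ and $H\ge0$,*
$$N_d(\kappa,H)\le C_d\Big(\frac{\kappa^{3/4}}{\sqrt{H+1}}+\sqrt\kappa\Big)\log^4(2\kappa).$$

**Remark 1.** The proof uses the polynomial structure only to obtain (2) and Hessian-vector products. It therefore applies to every $C^4$ loss satisfying (2), if such products are counted as gradient queries. The method uses only standard linear algebra and never minimizes a nonconvex model globally.

### 4.3 Lower bound under RC

The hard loss has $J$ blocks. Each block takes about $\ell^3$ gradient queries to cross, and one Hessian query reveals at most one block's worth of directions.

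Fix integers $J,\ell\ge1$ and orthonormal vectors $u_{j,i}\in\mathbb R^n$, where $1\le j\le J$ and $0\le i\le\ell^3$. Call $i$ *heavy* if it is a positive multiple of $\ell$. Define the weights
$$a_0=1,\qquad a_i=\ell^{-1}\ \text{ for heavy }i,\qquad a_i=\ell^{-3/2}\ \text{ otherwise}.$$
For $z\in\mathbb R^n$ put
$$p_{j,i}=\frac{\langle u_{j,i},z\rangle}{a_i},\qquad s_j=p_{j,0},\qquad e_j=p_{j,\ell^3},\qquad S_j=\ell^{-3}\sum_{i=1}^{\ell^3}(p_{j,i}-p_{j,i-1})^2,$$
and set $e_0=1$. Let
$$V(p)=\frac{p^4}4-\frac{p^3}3,\qquad W(p)=\frac{p^4}4-\frac{2p^3}3,\qquad\omega=\frac{10^{-6}}{J\ell^4}.$$
The loss is defined by
$$F(z)=\sum_{j=1}^J\Big[V(s_j)+s_j^2S_j+S_j^2+\ell^{-4}(s_j-e_{j-1})^4+\ell^{-4}\sum_{i\text{ heavy}}V(p_{j,i})\Big],$$
$$f(z)=F(z)+\omega\Big(\frac{\|z\|^2}2+\sum_{j,i}a_i^2W(p_{j,i})\Big). \tag{7}$$

The variable $s_j$ is the gate of block $j$. The quadratic chain $S_j$ enters only through quartic terms, so the Hessian does not see it while the block is at zero. Opening the gate increases $s_j^2S_j$, which by itself would violate RC. The terms $V(s_j)$ and $S_j^2$ compensate for this. The last term of (7) enforces RC in the directions orthogonal to the $u_{j,i}$, and its Hessian at zero is isotropic.

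**Lemma 6.** *The quartic (7) satisfies RC$(c_1/J,\ \omega,\ 2\|x^\star\|)$ at $x^\star=\sum_{j,i}a_iu_{j,i}$, where $c_1>0$ is absolute. Its condition number is thus $O(J^2\ell^4)$.*

**Theorem 2.** *There is an absolute constant $c>0$ such that, for all $d\ge4$, $\kappa\ge1$ and $H\ge0$,*
$$N_d(\kappa,H)\ge c\Big(\frac{\kappa^{3/4}}{\sqrt{H+1}}+\sqrt\kappa\Big).$$
*The hard instances are quartic and have dimension $O(\kappa^{3/4})$.*

Theorems 1 and 2 give (1). Up to logarithms, quadrupling the Hessian budget halves the total cost until $H$ reaches $\sqrt\kappa$. In particular, preconditioning with the Hessian at the initial point does not improve the worst-case exponent. Deterministic Newton-type methods that evaluate a Hessian at every iteration still need order $\sqrt\kappa$ iterations.

**Remark 2.** Theorem 2 concerns the class defined by RC and the degree. A specific model, such as phase retrieval with Gaussian measurements, has further structure and may be easier.

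## 5 Higher accuracy and stationary points

The cost in (1) is paid only until the iterates enter the region where the loss is strongly convex.

**Corollary 1.** *In the setting of Definition 2, for every $\varepsilon\in(0,1/2)$ a deterministic method reaches $\mathcal B(x^\star,\varepsilon R)$ with at most $H$ Hessian queries and*
$$O\Big(\Big(\frac{\kappa^{3/4}}{\sqrt{H+1}}+\sqrt\kappa\Big)\log^6(2\kappa)+\sqrt\kappa\log\frac1\varepsilon\Big)$$
*queries in total.*

Lemma 3 needs neither RC nor a polynomial loss, and so it has a consequence for general nonconvex optimization.

**Corollary 2.** *Let $f$ be $C^4$ on $\mathbb R^n$ with $\|\nabla^2f\|\le L_1$, $\|\nabla^4f\|\le L_3$ and $f(z_0)-\inf f\le\Delta$. A deterministic method finds a point with $\|\nabla f\|\le\varepsilon$ in $O(1+\Delta L_3^{1/3}\varepsilon^{-4/3})$ iterations. Each iteration uses one Hessian query and $O(\log(2+L_1L_3^{-1/3}\varepsilon^{-2/3}))$ gradient queries.*

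The exponent $4/3$ is that of the lower bound in [9] for functions with Lipschitz third derivatives, which allows a method to see derivatives of all orders. Corollary 2 reaches it, up to a logarithm, without third derivatives. It is a nonconvex counterpart of the second-order methods of [12].

## 6 Conclusions

For polynomial losses of fixed degree at least four under RC, we determined the dimension-free deterministic query complexity for every Hessian budget, up to logarithmic factors. The exponent of $\kappa$ moves from $3/4$ to $1/2$ as the budget grows to $\sqrt\kappa$, and it stays there. We have not removed the logarithmic gap. The lower bound is not proved for randomized methods, and the complexity with derivative queries of order three or more remains open.

## Appendix A: Proof details

### A.1 Proof of Lemma 1

Rescale so that $x^\star=0$, $f(0)=0$ and $R=\mu=1$. RC and the Cauchy–Schwarz inequality give $\|\nabla f(z)\|\le2\|z\|$. Hence $|f|\le1$ on the unit ball.

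For a unit vector $h$, the polynomial $t\mapsto f(th)$ has degree at most $d$ and is bounded by $1$ on $[-1,1]$. Its coefficients are therefore bounded in terms of $d$. Thus every homogeneous part of $f$ is bounded on the unit sphere. By polarization, the associated symmetric multilinear forms have norms bounded in terms of $d$. Differentiating these forms proves the claim. ∎

### A.2 Proof of Lemma 2

Assume $G(0)=0$. In case 1 we have $\langle\nabla^2G(0)h,h\rangle<-1$. Taylor's theorem gives
$$\tfrac12(G(h)+G(-h))\le-\tfrac12+\tfrac1{24}\le-\tfrac13 .$$

For case 2, take $h$ in the subspace with $\|h\|_B\le1$, so that $\|h\|\le1$. Evaluate $G$ at $\pm h$ and $\pm h/2$, and suppose that all four values exceed $-1/3$. The even part of $t\mapsto G(th)$ is at most $t^2/2+t^4/24\le1$. Its odd part $o(t)$ therefore satisfies $|o(1)|\le2$ and $|o(1/2)|\le2$. Taylor's theorem gives
$$\big|o(1)-2o(1/2)-\tfrac18\nabla^3G(0)[h,h,h]\big|\le\tfrac1{16}.$$
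Hence $|\nabla^3G(0)[h,h,h]|\le50$.

Normalize $a,b,c$ to have unit $B$-norm, and apply this bound to the four vectors $(a\pm b\pm c)/3$. The polarization identity gives the constant $\frac4{24}\cdot27\cdot50=225$. ∎

### A.3 Proof of Lemma 3

Replace $G$ by $u\mapsto(G(y+ru)-G(y))/(\tau r^2)$. Then $y=0$, $G(0)=0$ and $r=\tau=1$. Put $B=\nabla^2G(0)+2I$, $T=\nabla^3G(0)$, $\gamma=1/2000$ and $c_0=\gamma^2/4$.

Start from $h_0=0$. At step $k$, set $v_k=\nabla G(h_k)+2h_k$ and call a solve to obtain $s_k$ with
$$\|Bs_k-v_k\|\le\xi_k:=\gamma2^{-k}/8.$$
Then set $h_{k+1}=h_k-s_k$.

After each solve, check that $\|h\|_B^2\ge\|h\|^2$ on the span of $s_0,\dots,s_k$. If this fails, or if the solve returns negative curvature, Lemma 2(1) gives (4). Each bound on $T$ used below is first tested by Lemma 2(2), and a failed test also gives (4). Assume from now on that none of these events occurs.

If $\|s_0\|_B\ge\gamma$, let $u=s_0/\|s_0\|_B$. Then $\langle\nabla G(0),u\rangle\ge\|s_0\|_B-\xi_0\ge7\gamma/8$, and
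$$G(-\gamma u)\le-\tfrac78\gamma^2+\tfrac12\gamma^2+\tfrac{225}6\gamma^3+\tfrac1{24}\gamma^4\le-c_0 .$$
This is (4).

Otherwise we show by induction that $\|s_k\|_B\le\gamma2^{-k}$. If this holds up to $k$, the segment $[h_k,h_{k+1}]$ lies in the $B$-ball of radius $2\gamma$. Integrating the Hessian along it gives
$$v_{k+1}=(v_k-Bs_k)-T[h_k-s_k/2,\,s_k,\,\cdot\,]-E_ks_k,\qquad\|E_k\|\le2\gamma^2 .$$
Take the inner product with $s_{k+1}$ and use $\|Bs_{k+1}-v_{k+1}\|\le\xi_{k+1}$. We obtain
$$\|s_{k+1}\|_B\le\xi_k+\xi_{k+1}+(450\gamma+2\gamma^2)\|s_k\|_B\le\gamma2^{-k-1}.$$

Stop at $k=\lceil\log_2L\rceil$. Since $\|B\|\le L$, we have $\|v_k\|\le L\|s_k\|+\xi_k\le2\gamma$. Thus $\|\nabla G(h_k)\|\le6\gamma\le1$. Finally,
$$G(h_k)+G(-h_k)\le\|h_k\|_B^2+\|h_k\|^4/12\le1/3 .$$
So either $-h_k$ satisfies (4), or $h_k$ satisfies (5). The bounds on $\xi_k$ and $v_k$ follow from their definitions. ∎

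### A.4 Proof of Proposition 1

We first record an extrapolation inequality. A cubic $p$ with $p(0)=0$ satisfies
$$\frac{t+1}{2t}\,p(t)+\frac{t-1}{2t}\,p(-t)=t^2p(1)-(t^2-1)p'(0).$$
For $t\ge1$ the left side is a convex combination. Apply this identity to the Taylor polynomial of $s\mapsto f(w+sh)-f(w)$. If $w\pm th\in\mathcal B(x^\star,1)$, then (2) gives
$$\min_\pm f(w\pm th)-f(w)\le t^2\big(f(w+h)-f(w)+\|\nabla f(w)\|\,\|h\|\big)+\frac{t^4\|h\|^4}{12}. \tag{8}$$

**State of the procedure.** Translate so that $x=0$. The procedure keeps an anchor $w_0$, a level $E\in[\rho^4,\rho]$ and a point $y$ with $\|y\|<\rho$. Define
$$\zeta(u)=1-\|u\|^2/\rho^2,\qquad\Phi(u)=\big(f(w_0)+E-f(u)\big)\,\zeta(u).$$
This is the potential of the method of centres [18]. The invariants are
$$\|w_0\|\le\theta\rho,\qquad\|\nabla f(w_0)\|\le E/\rho,\qquad\Phi(y)\ge E/2 .$$
Normally we start from $w_0=y=0$ and $E=\rho$. Given an escape pair, we start from that pair and $E=\rho^4$. In the latter case $\Phi(y)\ge6E\cdot\frac34>4E$.

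**One iteration.** Let $\sigma>0$ be a sufficiently small absolute constant, and write $\zeta=\zeta(y)$. Put
$$\Delta=f(w_0)+E-f(y),\qquad r=\sigma\rho\zeta,\qquad\tau=\frac{\sigma^{3/2}\Delta}{r^2},\qquad\nu=\frac{2\Delta}{\rho^2\zeta}.$$
Apply Lemma 3 to $G(u)=f(u)+\nu\langle y,u\rangle$ on $\mathcal B(y,r)$, which is contained in $\mathcal B(0,\rho)$.

Since $\Delta\ge\Phi(y)\ge E/2$, we have $\tau\ge E/\rho^2\ge\rho^2\ge r^2$. Hence Lemma 3 applies with $L=2+\rho^{-2}$, and (6) holds. Moreover,
$$\|\nabla G\|\le1+\nu\rho,\qquad\tau r=\tfrac12\sigma^{1/2}\nu\rho\ge\tfrac12\sigma^{1/2}\rho^3 .$$
These bounds give $\|v\|/\xi\le\rho^{-O(1)}$. Let $w$ be the point returned by the local step.

*Case 1: (4) holds.* Put $h=w-y$ and
$$\chi=1-\frac{\zeta(w)}\zeta=\frac{2\langle y,h\rangle+\|h\|^2}{\rho^2\zeta},\qquad|\chi|\le3\sigma .$$
By (4), $f(w_0)+E-f(w)\ge\Delta(1+\chi+c_0\sigma^{3/2}-\sigma^2)$. For small $\sigma$ it follows that
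$$\frac{\Phi(w)}{\Phi(y)}\ge(1+\chi+c_0\sigma^{3/2}-\sigma^2)(1-\chi)\ge1+\sigma^2 .$$
Replace $y$ by $w$.

In the remaining cases (5) holds. For small $\sigma$ this gives
$$\|\nabla f(w)+\nu w\|\le\tau r+\nu r\le\nu\theta\rho/3,\qquad f(w)\le f(y)+\tau r^2+\nu\rho r\le f(y)+\Delta/10. \tag{9}$$

*Case 2: $\|w\|\ge\theta\rho$.* By (9),
$$\langle\nabla f(w),-w\rangle\ge\tfrac23\nu\|w\|^2,\qquad0<\|\nabla f(w)\|\le\tfrac43\nu\|w\| .$$
Return $w$ with outcome (a).

*Case 3: $\|w\|<\theta\rho$ and $\Delta\le4E$.* Here $\zeta\ge0.99$, so (9) gives $\|\nabla f(w)\|\le3\theta\Delta/\rho\le E/(2\rho)$. Replace both $w_0$ and $y$ by $w$, and halve $E$. If now $E<\rho^4$, return $w$ with outcome (b). Otherwise the invariants hold again.

*Case 4: $\|w\|<\theta\rho$ and $\Delta>4E$.* By (9), $f(w)-f(w_0)\le E-0.9\Delta$. Apply (8) at $w_0$ with $h=w-w_0$ and $t=2$, noting that $\|h\|\le2\theta\rho$. The better of the two points $y'=w_0\pm2h$ satisfies
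$$f(w_0)+E-f(y')\ge3.6\Delta-3E-8\theta E-22\theta^4\rho^4\ge2.7\Delta .$$
Also $\|y'\|\le5\theta\rho$, so $\zeta(y')\ge0.96$. Hence $\Phi(y')\ge2\Delta\ge2\Phi(y)$. Replace $y$ by $y'$.

**Counting iterations.** Cases 1 and 4 multiply $\Phi(y)$ by at least $1+\sigma^2$. Once $\Phi(y)>4E$, Case 3 can never occur again, because $\Delta\ge\Phi(y)$. Thus every level that ends with Case 3 lasts $O(1)$ iterations, and there are $O(\log(1/\rho))$ levels. At the last level, $\Phi(y)$ stays between $\rho^4/2$ and $E+2\rho\le3\rho$. That level therefore lasts $O(\log(1/\rho))$ iterations.

A run started from an escape pair never meets Case 3, so it ends with outcome (a). ∎

### A.5 Proof of Lemma 4

Take $K\ge2/\theta$. If $w'\in\{w,w_0\}$, then any $y'\in\mathcal B(w',\rho/4)$ with $f(y')\le f(w')-5\rho^4$ forms an escape pair with $w'$.

Consider $G(u)=f(w+\rho u/4)/(15\rho^4)$. It satisfies the assumptions of Lemma 2 with $B=P/\eta$. A decrease of $1/3$ in $G$ is a decrease of $5\rho^4$ in $f$. Lemma 2(1) therefore settles case 1.

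In case 2, put $h=y-w$ and $t=K/16$. Both $\|th\|$ and $\|t(w-w_0)\|$ are at most $\rho/4$. Evaluate $f$ at $w_0\pm t(w-w_0)$, at $w\pm th$, and at the test points of Lemma 2(2) for the triple $(h,z,z)$. Suppose that no escape pair is found. We derive a contradiction for large $K$, with absolute constants in $O(\cdot)$.

Inequality (8) at $w_0$ gives
$$f(w_0)-f(w)\le6\rho^4/t^2+4b^4 .$$
Since $f(y)\le f(w_0)+b^4$, we get $f(y)-f(w)\le O(\rho^4/K^2)$.

Let $Q=\frac12\langle\nabla^2f(w)h,h\rangle$ and $C=\frac16\nabla^3f(w)[h,h,h]$. Expand $f$ at the point $w\pm th$ whose cubic term is nonpositive. This gives $t^2Q-t^3|C|\ge-6\rho^4$, that is,
$$|C|\le Q/t+6\rho^4/t^3 .$$
Expanding at $y=w+h$ gives $f(y)-f(w)\ge Q-|C|-O(b^4)$. Combining these bounds yields $Q\le O(\rho^4/K^2)$. Hence
$$\|h\|_P^2=2Q+2\eta\|h\|^2=O(\rho^4/K^2).$$

In terms of $f$, the certificate of Lemma 2(2) reads
$$|\nabla^3f(w)[h,z,z]|\le\frac{225}{\sqrt{15}\,\rho^2}\,\|h\|_P\|z\|_P^2=O(1/K)\,\|z\|_P^2 .$$
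The remainder $\nabla^2f(y)-\nabla^2f(w)-\nabla^3f(w)[h]$ has norm at most $8b^2$, and $\|z\|^2\le\|z\|_P^2/\eta$. Therefore
$$|\langle(\nabla^2f(y)-\nabla^2f(w))z,z\rangle|\le O(1/K)\,\|z\|_P^2 .$$
For large $K$ this contradicts the assumption on $z$. ∎

### A.6 Proof of Lemma 5

Let the solve be at $(y,\tau)$, and put $A=\nabla^2f(y)+2\tau I$. For a known matrix $P\succ0$, set $\hat A=P^{-1/2}AP^{-1/2}$ and $\hat v=P^{-1/2}v$. With at most $k+1$ Hessian-vector products we compute the compression of $\hat A$ to
$$\operatorname{span}\{\hat v,\hat A\hat v,\dots,\hat A^k\hat v\}.$$
A polynomial of degree at most $k$ acts on $\hat v$ in the same way for $\hat A$ and for its compression.

Fix $0<\alpha<\beta$. If the spectrum of the compression lies in $[\alpha,\beta]$, the Chebyshev residual polynomial for that interval gives $s$ with
$$\|As-v\|\le2\sqrt{\operatorname{cond}(P)}\;e^{-k\sqrt{\alpha/\beta}}\,\|v\| .$$
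Otherwise an eigenvector of the compression gives a *witness* $z$ with
$$\langle Az,z\rangle/\|z\|_P^2\notin[\alpha,\beta].$$
Below, $\operatorname{cond}(P)=O(\delta^{-2})$, and Proposition 1 gives $\|v\|/\xi\le\delta^{-O(1)}$. Hence $k=O(\sqrt{\beta/\alpha}\,\log(1/\delta))$ suffices.

*Part 1.* Take $P=I$ and $[\alpha,\beta]=[\tau,1+2\tau]$. By (2), a witness must satisfy $\langle\nabla^2f(y)z,z\rangle<-\tau\|z\|^2$, which is a valid answer to the solve. Since $\tau\ge\delta^2$, we have $\beta/\alpha=2+1/\tau=O(\delta^{-2})$.

*Part 2.* Let $b=\max\{D,\sqrt\tau\}$, so that $b^2/\tau\le D^2/\delta^2$. If $Kb>1/4$, use the choice in Part 1, for which $\beta/\alpha=O(b^2/\tau)$.

Otherwise (6), with radius $\delta$, shows that $w,w_0,y$ satisfy the assumptions of Lemma 4. Use the matrix $P$ of that lemma. If $P\not\succeq\eta I$, we obtain an escape pair. If $P\succeq\eta I$, take
$$[\alpha,\beta]=\Big[\frac\tau{6\eta},\ \frac32\Big],\qquad\beta/\alpha=O(b^2/\tau).$$

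Consider a vector $z$ that is neither a negative-curvature answer nor as in Lemma 4(2). Since $\tau\le\eta$, it satisfies
$$\langle Az,z\rangle\le\tfrac32\|z\|_P^2,\qquad\langle Az,z\rangle\ge\tau\|z\|^2,\qquad\langle Az,z\rangle\ge\tfrac12\|z\|_P^2-2\eta\|z\|^2 .$$
The last two inequalities give $(1+2\eta/\tau)\langle Az,z\rangle\ge\frac12\|z\|_P^2$, so $\langle Az,z\rangle\ge\alpha\|z\|_P^2$. Such a vector is not a witness. Thus every witness either answers the solve or yields an escape pair. ∎

### A.7 Proof of Theorem 1

**Progress of an epoch.** Suppose first that $3/16\le\|x-x^\star\|\le1/2$. If the epoch ends in stage 1 or stage 3, it uses outcome (a) with a radius at least $D$. By (3), the squared distance to $x^\star$ falls by at least $\theta^2D^2/4$.

In stage 2, every centre passed to CUT has $\|x_k-x^\star\|\ge5/32$. Suppose that $\mathrm{CUT}(x_k,\delta)$ returns $w'$ with outcome (b), and put $g=\nabla f(w')$. Then $\|w'-x^\star\|\ge1/8$ and $m/64\ge\delta^4\ge\delta\|g\|$. By (2),
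$$\langle g,x_k-x^\star\rangle\ge m/64-\theta\delta\|g\|\ge\tfrac12\theta\delta\|g\| .$$
So both outcomes give a cut of depth $\theta\delta/2$. At the end of the stage, (3) and the parallelogram identity give
$$\Big\|\frac{x+x_k}2-x^\star\Big\|^2\le\|x-x^\star\|^2-\frac{k\theta^2\delta^2}8-\frac{\|x_k-x\|^2}4 .$$
Under either stopping rule, the decrease is at least $\theta^2D^2/8$.

Suppose next that $\|x-x^\star\|<3/16$. Stages 1 and 3 can only reduce the distance, and stage 2 moves $x$ by at most $D$. The new distance is therefore at most $1/4$. In both situations all centres stay in $\mathcal B(x^\star,1/2)$.

It follows that after $O(D^{-2})$ epochs the iterate lies in $\mathcal B(x^\star,1/4)$, and that it remains there.

**Cost.** Write $\Lambda=\log(1/\delta)=O(\log2\kappa)$. Stages 1 and 3 use $O(\Lambda)$ Hessian queries and $O(\Lambda^2)$ gradient queries.

Stage 2 makes $O(D^2/\delta^2)$ calls to CUT. Each call needs $O(\Lambda^2)$ solves, and each solve costs $O(\Lambda D/\delta)$ gradient queries. Over all epochs, the method uses at most $C_1\Lambda D^{-2}$ Hessian queries for an absolute constant $C_1$, and
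$$O(D\delta^{-3}\Lambda^3)$$
queries in total.

If $H\ge32^2C_1\Lambda$, choose $D=\max\{\delta,\sqrt{C_1\Lambda/H}\}$. This respects the Hessian budget. Since $\delta^{-1}=O(\kappa^{1/4})$, it gives the stated bound.

If $H<32^2C_1\Lambda$, take $D=1/32$, omit stages 1 and 3, and use Lemma 5(1) in stage 2. No Hessian is queried, and the cost is $O(\delta^{-3}\Lambda^3)$. Since $H+1=O(\Lambda)$, the stated bound holds again. ∎

### A.8 Proof of Lemma 6

At $x^\star$ all $p_{j,i}$ equal $1$. Each block has total weight $\sum_ia_i^2\in[2,3]$. Hence $\|z-x^\star\|^2\le12J$ on the ball under consideration. Put
$$\Psi=\langle\nabla F(z),z-x^\star\rangle,\qquad Y=\sum_{j,i}a_i^2(p_{j,i}-1)^2\le12J .$$

**A lower bound on $\Psi$.** The functions $S_j$ and $(s_j-e_{j-1})^4$ are homogeneous in $z-x^\star$, of degrees two and four. Also $V'(p)(p-1)=p^2(p-1)^2$. The first three terms of a block therefore contribute
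$$s^2(s-1)^2+2s^2S+2s(s-1)S+4S^2$$
to $\Psi$, where $s=s_j$ and $S=S_j$. Using $2|s(s-1)|S\le\frac12s^2(s-1)^2+2S^2$, we obtain
$$\Psi\ge\sum_j\Big[\tfrac12s_j^2(s_j-1)^2+2s_j^2S_j+2S_j^2+4\ell^{-4}(s_j-e_{j-1})^4+\ell^{-4}\sum_{i\text{ heavy}}p_{j,i}^2(p_{j,i}-1)^2\Big]. \tag{10}$$

**Control of the distance.** Let $\psi=\ell^4\Psi$. We claim that
$$Y\le12\cdot10^4J\psi .$$
This is clear if $\psi\ge10^{-4}$, so assume $\psi<10^{-4}$.

By (10), every gate or heavy variable $p$ has $|p(p-1)|\le\sqrt{2\psi}$. If such a variable is at least $1/2$, then $|p-1|\le3\sqrt\psi\le0.03$.

We proceed through the blocks, starting from $e_0=1$. Suppose that $e_{j-1}\ge0.97$. By (10), $|s_j-e_{j-1}|\le\psi^{1/4}\le0.1$. Thus $s_j\ge1/2$, and hence $s_j\ge0.97$. Then (10) gives $S_j\le\Psi$, that is,
$$\sum_i(p_{j,i}-p_{j,i-1})^2\le\psi/\ell .$$
By the Cauchy–Schwarz inequality, variables of block $j$ that are at most $\ell$ positions apart differ by at most $\sqrt\psi\le0.01$. Each heavy variable in turn is therefore at least $1/2$, and hence within $3\sqrt\psi$ of $1$. This includes $e_j$, so the induction continues.

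All variables are thus within $4\sqrt\psi$ of $1$. This gives $Y\le48J\psi$ and proves the claim. In particular, $4\omega Y\le\Psi$.

**The gradient of $F$.** On the ball we have $p_{j,i}^2=O(J/a_i^2)$. The quadratic form $S_j$ satisfies $S_j\le4\|z-x^\star\|^2=O(J)$ and $\|\nabla S_j\|^2\le16S_j$. Writing $s=s_j$, $S=S_j$, $e=e_{j-1}$, and $p$ for a heavy variable, we get
$$\begin{aligned}
\|\nabla V(s)\|^2&=s^4(s-1)^2=O(J)\,s^2(s-1)^2,\\
\|\nabla(s^2S)\|^2&=O(s^2S^2+s^4S)=O(J)\,(S^2+s^2S),\\
\|\nabla(S^2)\|^2&=O(S^3)=O(J)\,S^2,\\
\|\nabla(\ell^{-4}(s-e)^4)\|^2&=O(\ell^{-6})(s-e)^6=O(J)\,\ell^{-4}(s-e)^4,\\
\|\nabla(\ell^{-4}V(p))\|^2&=\ell^{-6}p^4(p-1)^2=O(J)\,\ell^{-4}p^2(p-1)^2 .
\end{aligned}$$
Each direction $u_{j,i}$ occurs in at most four of these terms. Comparison with (10) gives $\|\nabla F\|^2=O(J)\,\Psi$.

**The remaining term.** Let $z_\perp$ be the component of $z$ orthogonal to all $u_{j,i}$. Since $p+W'(p)=p(p-1)^2$,
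$$\nabla(f-F)=\omega\Big(z_\perp+\sum_{j,i}a_i\,p_{j,i}(p_{j,i}-1)^2\,u_{j,i}\Big).$$
Define $Z=\sum_{j,i}a_i^2\,|p_{j,i}(p_{j,i}-1)|\,(p_{j,i}-1)^2$. We use $p(p-1)\ge|p(p-1)|-\frac12$ and $4\omega Y\le\Psi$ to obtain
$$\langle\nabla f(z),z-x^\star\rangle\ge\Psi+\omega\big(\|z_\perp\|^2+Z-Y/2\big)\ge\frac\Psi2+\omega\|z-x^\star\|^2+\omega Z. \tag{11}$$
On the ball, $\omega|p_{j,i}(p_{j,i}-1)|=O(\omega J\ell^3)=O(1)$. Therefore
$$\|\nabla(f-F)\|^2=O(1)\,\omega\,(\|z_\perp\|^2+Z).$$

Combining the two gradient bounds with (11) gives $\|\nabla f\|^2=O(J)\langle\nabla f(z),z-x^\star\rangle$. Averaging this inequality with (11) proves RC. By (11), $x^\star$ minimizes $f$ on the ball. ∎

### A.9 Proof of Theorem 2

Order the directions $u_{j,i}$ lexicographically. The function $f-\omega\|z\|^2/2$ depends only on the coordinates of $z$ along these directions. Inspection of (7) gives two properties of this function.

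1. If all coordinates after the first $k$ vanish, its gradient lies in the span of the first $k+1$ directions.
2. If all coordinates in blocks after block $j$ vanish, its Hessian is supported on blocks $1,\dots,j$ and the direction $u_{j+1,0}$.

For the second property, note that every term involving the later blocks has degree at least three in their variables, except for $\ell^{-4}(s_{j+1}-e_j)^4$.

Take $J=4(H+1)$, $n=2J(\ell^3+1)$ and the initial point $0$. Consider a deterministic method that makes $N\le(H+1)(\ell^3+1)$ queries, at most $H$ of them Hessian queries. We choose the directions in order while the method runs. Each new direction is taken orthogonal to the earlier directions and to all queries so far, including the current one. The dimension is large enough for this.

At a gradient query we fix one new direction. At a Hessian query we fix the rest of the current block and the first direction of the next block, which is at most $\ell^3+1$ directions. By the two properties, each answer depends only on directions that are already fixed. It therefore stays correct for the final function.

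At the end, at most $N+H\ell^3\le J(\ell^3+1)/2$ directions are fixed. Choose the others orthogonal to the output $\hat z$ as well. The last $J/2$ blocks are then orthogonal to $\hat z$, so
$$\|\hat z-x^\star\|\ge\|x^\star\|/\sqrt2 .$$
With $R=2\|x^\star\|$, the initial distance is $R/2$ and the final distance exceeds $R/4$.

Decreasing $\mu$ or $\lambda$ only weakens RC. By Lemma 6, there is thus an absolute constant $C_2$ such that
$$N_d(\kappa,H)>(H+1)\ell^3\qquad\text{whenever}\qquad\kappa\ge C_2(H+1)^2\ell^4 .$$

Let $H_0=\lfloor\sqrt{\kappa/C_2}\rfloor$, and suppose first that $H_0\ge1$. If $H+1\le H_0$, take the largest admissible $\ell$. This gives $N_d(\kappa,H)\ge c'\kappa^{3/4}/\sqrt{H+1}$, which is at least a constant times $\sqrt\kappa$.

If $H\ge H_0$, a method with fewer than $H_0$ queries uses at most $H_0-1$ Hessians. The displayed bound with $\ell=1$ shows that such a method fails. Hence $N_d(\kappa,H)\ge H_0$, which is the required order in this range.

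Finally, if $H_0=0$, then $\kappa$ is bounded by a constant and it suffices that one query is necessary. This holds because translates of an admissible loss can have minimizers at distance $R$ from each other. ∎

### A.10 Proofs of Corollaries 1 and 2

For Corollary 1, use the normalization (2). It implies $\nabla^2f(x^\star)\succeq mI$, and hence
$$\tfrac m2I\preceq\nabla^2f\preceq I\qquad\text{on }\mathcal B(x^\star,m/2).$$
RC remains valid on smaller balls with the same $\kappa$. We may therefore apply Theorem 1 a total of $k=O(\log2\kappa)$ times, with $\lfloor H/k\rfloor$ Hessians each time, to reach a point $x\in\mathcal B(x^\star,m/8)$. Since $\lfloor H/k\rfloor+1\ge(H+1)/k$, the cost is within the first term of the bound.

Now run Nesterov's projected method for strongly convex functions [20] on $\mathcal B(x,m/8)$. Its extrapolated points stay in $\mathcal B(x^\star,m/2)$, and it needs $O(\sqrt\kappa\log(1/\varepsilon))$ gradient queries.

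For Corollary 2, apply Lemma 3 repeatedly with $G=f$, $r=(\varepsilon/L_3)^{1/3}$ and $\tau=L_3r^2$. Then $\tau r=\varepsilon$, so (5) gives the required point. Each occurrence of (4) lowers $f$ by at least $c_0\varepsilon r$, and this can happen at most $\Delta/(c_0\varepsilon r)$ times. ∎
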